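# Belief-State Query Policies for Any Number of Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief-state query (BSQ) policies are written in first-order logic, but they are executed and optimized on a grounded POMDP whose belief state is exponentially large in the number $N$ of objects. We prove that this dependence on $N$ can be removed for every first-order schema over interchangeable objects and every finite horizon. Outside an event of exponentially small probability, each first-order belief query can be answered in linear time with exponentially small error, whatever the arity of the hidden and observed relations. One computable partition of the threshold space describes the expected cost for all large $N$. The planning problem converges to a computable finite MDP, and a single BSQ policy is exponentially close to optimal among all history-dependent policies. These statements take effect at $N=2^{\mathrm{poly}(H)}$ for horizon $H$, and an exponential cutoff is necessary. The main tool is a gap theorem: two finite relational latent-variable models either generate identical data or can be told apart on polynomially many objects.

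## 1 Introduction

Users often state requirements without naming any object: *if some cable is very likely to be faulty, replace it*. Bramblett and Srivastava (2024) formalize such requirements as parameterized BSQ policies for relational goal-oriented POMDPs (gPOMDPs). They show that on a fixed problem the expected cost is piecewise constant in the thresholds, and they give a search procedure that converges to the best piece. Both results use exact beliefs on the grounded problem, and belief approximation for larger problems is left as future work. The obstacle is serious. One hidden binary relation on $N$ objects already gives $2^{N^2}$ states, and a small error in a belief can change which rule fires.

Consider a larger version of their Spaceship Repair problem. A ship has $N$ modules. Each pair is joined by a cable, which is reversed independently with probability $p$. A diagnostic reports, for every triangle of modules, the parity of its reversed cables, and each report is correct with probability $3/4$. The belief after one diagnostic couples all the cables. Yet its answers to queries become simple as $N$ grows. If $p\ne1/2$, the agent learns the status of every cable. If $p=1/2$, it learns the true parity of every triangle, while its belief about each single cable stays at exactly $1/2$.

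We prove that every first-order schema behaves in this way. For any few objects, the observations identify one class of a fixed finite partition of their possible histories, and reveal almost nothing more. Our contributions are:

1. A polynomial gap theorem for relational latent-variable models of any arity, which makes these classes computable (Sec. 4.1).
2. A convergence law and a linear-time algorithm for first-order beliefs conditioned on the entire history, under any policy (Sec. 4.2).
3. A partition of the threshold space that does not depend on $N$, so that thresholds need to be optimized only once (Sec. 4.3).
4. A finite limit MDP, and a BSQ policy that is asymptotically optimal among all policies (Sec. 5).
5. Examples showing that the qualifications in these results are necessary (Sec. 6).

## 2 Related Work

BSQ policies originate with Srivastava et al. (2014). Sanner and Kersting (2010) and Wang and Khardon (2010) develop symbolic dynamic programming for relational POMDPs. To our knowledge, no earlier result bounds the cost of filtering or planning polynomially in $N$ for unrestricted first-order dynamics and observations.

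Exact lifted inference is polynomial in $N$ for two-variable models (Van den Broeck, 2011), but is hard with three variables (Beame et al., 2015). Conditioning on a binary relation is #P-hard (Van den Broeck and Davis, 2012), with tractable cases such as evidence of bounded Boolean rank (Van den Broeck and Darwiche, 2013). We allow any fixed arity and number of variables, and require only that the evidence is generated by the model.

Almost-sure quantifier elimination is due to Glebskii et al. (1969) and Fagin (1976), and we use their argument. Jaeger (1998), Koponen (2020) and Weitkämper (2022) prove convergence laws for relational Bayesian networks, including kinds of aggregation that we do not cover. Koponen's theorem is the closest to ours, and it too excludes finitely many critical thresholds. Its probability operators measure proportions of tuples inside a structure. These laws concern a fixed formula under the prior, whereas a belief conditions on evidence that grows with $N$. Recovery of the classes of a dense stochastic block model (Snijders and Nowicki, 1997) is a classical instance of the latter problem.

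Our gap theorem builds on the theory of exchangeable arrays (Hoover, 1979; Aldous, 1981; Kallenberg, 2005), which characterizes equality in law without quantitative bounds. Dodos et al. (2021) give finite decompositions of more general arrays, with iterated-exponential bounds. We borrow conditioning on extra objects from Montanari (2008) and Raghavendra and Tan (2012), the box-norm argument from Gowers (2007), and the sampling of representatives from hypergraph repair (Austin and Tao, 2010).

## 3 Formal Framework

### 3.1 Relational gPOMDP Schemas

We express randomness through *dice*. A die is a function symbol with values in $[D]=\{1,\dots,D\}$, where $D\ge2$. All its ground instances are rolled independently and uniformly at each time $t=0,\dots,H$, where $H\geq1$. Formulas are first-order with equality and may test the value of a die. Rational probabilities and functions with a fixed finite range can all be encoded in this way.

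**Definition 1.** A *schema* consists of state relations, observation relations, action symbols, dice, a goal sentence about the state, and the following formulas.

- Each state relation at time $0$ is defined from the dice of time $0$.
- For each action $a(\bar z)$, each state relation at time $t\ge1$ is defined from $\bar z$, the state at time $t-1$ and the dice of time $t$.
- For each action $a(\bar z)$, each observation relation at time $t\ge1$ is defined from $\bar z$, the state at time $t$ and the dice of time $t$.

The schema has *width* $w$ if it has at most $w$ symbols, all of arity at most $w$, and each formula uses at most $w$ variables.

Grounding the schema on the objects $[N]$ gives a gPOMDP $\mathcal P_N$. At each step the agent chooses one ground action and then sees all observation relations. Its cost is the number of times $t<H$ at which the goal is false. Formulas have no access to the order of $[N]$.

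### 3.2 Belief-State Queries and Policies

For a formula $\varphi$ about the current state, $\Pr[\![\varphi(\bar x)]\!]$ denotes its probability given all actions and observations so far.

**Definition 2.** A *lifted BSQ policy* is a finite list of rules $\Psi_i(\bar x)\to a_i(\bar x)$. Each $\Psi_i$ is built by connectives and quantifiers from equalities and queries $\Pr[\![\varphi(\bar y)]\!]\circ\Theta_j$, where $\circ\in\{<,\le,>,\ge\}$. The last condition is *True*. The agent applies the first rule that some tuple satisfies, using the lexicographically first such tuple. The policy has width $w$ if each $\Psi_i$, including the formulas inside its queries, uses at most $w$ variables.

For each $N$, unrolling the quantifiers gives a parameterized BSQ policy for $\mathcal P_N$. We write $E_N(\bar\vartheta)$ for its expected cost with exact beliefs, when the thresholds take values $\vartheta_j\in[0,1]$.

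## 4 Formal Analysis

We state the results and their main steps here. Complete proofs are in the appendices. Fix a schema of width $w$ and a horizon $H$, and put
$$K=D^{(H+1)^C},\qquad \eta_N=Ke^{-N/K},$$
where $C$ is a sufficiently large integer computable from $w$ alone. Let $\Gamma$ be the set of fractions in $[0,1]$ with denominator at most $K$.

### 4.1 Local Models

In this subsection and in Appendix B, a *tuple* is a sequence of at most $k$ distinct objects, possibly empty.

**Definition 3.** An *array* of arity $k$ has independent *seeds* $\xi_s$, one for each tuple $s$, whose laws depend only on the length $|s|$. Its *outputs* are $Y_s=f_{|s|}(\xi[s])$. Here $\xi[s]$ lists the seeds of all tuples made from entries of $s$, indexed by their positions in $s$.

For a set $e$ of at most $k$ objects, let $U_e$ collect the seeds of the orderings of $e$. The array is a *local model of size $Q\ge2$* if the seeds are uniform on finite sets and each $U_e$ has at most $Q$ values. We call $U_\varnothing$ its *root*.

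Very different output maps can have the same law, and the seeds need not be identifiable. In the running example with $p=1/2$, reversing all cables at one module changes neither the prior nor the reports. The next theorem holds despite such symmetries.

**Theorem 1.** *For every $k\ge1$ there is a computable integer $C_k$ with the following property. Let $f,f'$ define local models of arity $k$ and size $Q$ on the same seeds. Either their outputs have the same law on every number of objects, or their laws on $n$ objects are at total variation distance at least $Q^{-C_k}$ for all $n\ge Q^{C_k}$.*

To prove it, we couple two models whose laws are close, and round the coupling to an exact bijection between their seeds on $k(k+1)/2$ objects. We then show that such a bijection forces equality of the laws on all domains.

Call two values of the root *equivalent* if they induce the same law of outputs on every domain. Theorem 1 makes equivalence decidable. It also shows that the class of the root can be recovered from polynomially many objects. Given this class, the root is uniform and independent of the outputs.

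### 4.2 Beliefs Concentrate on Finitely Many Values

After quantifier elimination, the observations of $\mathcal P_N$ agree with the outputs of a local model with high probability. We place in its root the dice of the objects named by the past actions and by the query. The class of the root then determines the belief.

**Theorem 2.** *There is an algorithm that takes a history of $\mathcal P_N$ and a query $\varphi(\bar x)$ with at most $w$ variables, and returns a number in $\Gamma$. It uses $O(N)$ lookups and arithmetic operations, with a constant depending on the schema, $H$ and $\varphi$. Under any policy, with probability at least $1-\eta_N$, its answer is within $\eta_N$ of $\Pr[\![\varphi(\bar x)]\!]$ simultaneously for all times $t\le H$, all such $\varphi$ and all $\bar x$.*

The case $H=1$ is a statement about static inference. Every Bayesian network specified by first-order formulas and dice admits polynomial-time posterior inference, with exponentially small error, on all but an exponentially unlikely part of the evidence it generates.

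### 4.3 One Partition Serves All Large Domains

The set $\Gamma$ cuts the cube of thresholds into finitely many open boxes, which we call *cells*. Call $\bar\vartheta$ *$N$-regular* if each coordinate is at distance more than $\eta_N$ from $\Gamma$. The remaining thresholds have exponentially small volume.

**Theorem 3.** *For every lifted BSQ policy of width $w$, one can compute a rational-valued function $E_\infty$, constant on each cell, such that for every $N$ and every $N$-regular $\bar\vartheta$:*

1. *$|E_N(\bar\vartheta)-E_\infty(\bar\vartheta)|\le\eta_N$.*
2. *An agent that uses the answers of Theorem 2 runs in time polynomial in $N$. With probability at least $1-\eta_N$, it takes exactly the same actions as the agent with exact beliefs.*

*In particular, the center of a cell minimizing $E_\infty$ is within $2\eta_N$ of optimal among $N$-regular thresholds, for all $N\ge K^2$ at once.*

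Thus user alignment survives the approximation. The agent follows the user's rules as evaluated on the true belief, although it never computes that belief.

## 5 Planning in the Limit

An unrestricted policy can use counts, the order of the objects, or any other statistic of the history. We show that BSQ policies lose almost nothing against it.

The *recorded schema* has additional hidden state relations that store the time, the past actions with their arguments, and the past dice. For a fixed horizon these are finitely many relations with first-order updates. They change neither observations nor costs, and only allow queries to refer to the past.

**Theorem 4.** *Let $V_N$ be the least expected cost in $\mathcal P_N$ over all history-dependent policies. One can compute a finite MDP with rational value $V_\infty$, and a lifted BSQ policy $\pi^*$ for the recorded schema with all thresholds equal to $1/2$, such that for every $N$,*
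$$|V_N-V_\infty|\le\eta_N\qquad\text{and}\qquad \mathrm{cost}_N(\pi^*)\le V_N+\eta_N .$$
*The actions of $\pi^*$ can be reproduced in time polynomial in $N$, with probability at least $1-\eta_N$.*

A state of this MDP is the class of the objects acted on so far. A move chooses an action symbol and a class for the enlarged list of objects. The key step is that every move the MDP offers can be carried out in $\mathcal P_N$, whichever member of the current class is the true one.

## 6 Necessity of the Qualifications

Our results exclude rare histories, thresholds near $\Gamma$, and small domains. None of these exclusions can be dropped.

**Proposition 5.** *There are fixed schemas and policies with the following properties.*

1. *Deciding whether $\Pr[\![\varphi]\!]>1/2$ on every history of positive probability is NP-hard, for a fixed $\varphi$ and $H=1$.*
2. *The minimum of $E_N(\vartheta)$ over all $\vartheta\in[0,1]$ is $1$ for even $N$ and $H$ for odd $N$.*
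3. *For $1/4<\vartheta<1$ and $H\ge4$, we have $E_N(\vartheta)\to H$, but $E_N(\vartheta)\le H-1$ for all $N\le2^{H-4}$.*

## 7 Conclusion

For a fixed first-order schema and horizon, many objects make belief-state queries easy on typical histories. The beliefs, the partition of the thresholds, and the optimal policy are all described by finite objects that can be computed without reference to $N$.

**Limitations and future work.** The exponent $C$ is large, and our precomputation may take time $2^{\mathrm{poly}(K)}$. The results therefore settle the dependence on $N$ without yet giving a practical solver. The $N$ objects must be interchangeable under the prior. A map of fixed size can be encoded, but an arbitrary map that grows with $N$ cannot. Dynamics that depend on counts of objects are also not covered.

## A Appendix Organization

Appendix B proves Theorem 1 and shows how to recover the class of a root. Appendix C proves Theorems 2 and 3. Appendix D proves Theorem 4, and Appendix E proves Proposition 5.

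## B Lemmas and Proofs for Local Models [Section 4.1]

We first show that boundedly many colors determine the law of an array. Given a coloring of the objects, a tuple or set is *rainbow* if its entries have distinct colors. Two arrays are *$r$-equivalent* if, for every coloring of a finite set with $r$ colors, their outputs on rainbow tuples have the same joint law. The same then holds for countable sets. In the next lemma, seeds and outputs may lie in arbitrary standard Borel spaces.

**Lemma 1.** *Let $r_k=k(k+1)/2$. Any two $r_k$-equivalent arrays $Y,Y'$ of arity $k$ have the same law.*

*Proof.* For $k=1$, every tuple is rainbow. Let $k\ge2$, let $V$ be a finite set, and adjoin disjoint countably infinite sets $F_1,\dots,F_k$ with union $F$. For each tuple $s$ in $V$ with $|s|<k$, define two families.

- $\tilde\xi_s$ consists of the seeds of those tuples in $V\cup F$ whose entries from $V$, in order, form $s$.
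- $\tilde Y_s$ consists of the outputs of those tuples in $s\cup F$ with at most one entry from each $F_i$.

Then $\tilde Y$ is an array of arity $k-1$ with seeds $\tilde\xi$. Giving each $F_i$ its own new color shows that $\tilde Y$ and $\tilde Y'$ are $r_{k-1}$-equivalent. By induction they have the same law. They include all outputs on $V$ of length less than $k$.

For $e=(x_1,\dots,x_k)$ in $V$, let $\mathbf Y_e$ collect the outputs of the orderings of $e$. Let $S_e$ collect the outputs of all other tuples in $e\cup F$ with at most one entry from each $F_i\cup\{x_i\}$. This is a function of $\tilde Y$. We claim that for every bounded measurable $h$,
$$\rho_e:=\mathbb E[h(\mathbf Y_e)\mid\tilde\xi]-\mathbb E[h(\mathbf Y_e)\mid S_e]=0. \tag{1}$$

Suppose that (1) holds, and order each $k$-subset of $V$ once. The variables $\mathbf Y_e$ are independent given $\tilde\xi$, and by (1) their conditional laws are their laws given $S_e$. By $k$-equivalence, the pair $(\mathbf Y_e,S_e)$ has the same law in both arrays. So $Y$ and $Y'$ arise from $\tilde Y$ and $\tilde Y'$ through the same kernel, which proves the lemma.

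To prove (1), write $x_i^0=x_i$, add new objects $x_i^1$ to $V$, and put $e^\omega=(x_1^{\omega_1},\dots,x_k^{\omega_k})$ for $\omega\in\{0,1\}^k$. Define $S^+$ like $S_e$, with $F_i\cup\{x_i^1\}$ in place of $F_i$.

After relabeling, $(\mathbf Y_e,S^+)$ has the law of $(\mathbf Y_e,S_e)$. The conditional expectations of $h(\mathbf Y_e)$ given $S^+$ and given $S_e$ thus have equal $L^2$ norms. Since $S^+$ determines $S_e$, they coincide. For $\omega\ne0$, both $\mathbf Y_{e^\omega}$ and $S_{e^\omega}$ are determined by $S^+$. Hence
$$\mathbb E\prod_\omega\Big(h(\mathbf Y_{e^\omega})-\mathbb E[h(\mathbf Y_{e^\omega})\mid S_{e^\omega}]\Big)=0 .$$
Conditioning on $\tilde\xi$ turns this into $\mathbb E\prod_\omega\rho_{e^\omega}=0$.

Let $\psi_i$ be any function of $\tilde\xi[e\setminus x_i]$ with $|\psi_i|\le1$. Apply Cauchy–Schwarz $k$ times, where the $i$th application duplicates the seeds involving $x_i$ and discards the copies of $\psi_i$. This gives
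$$\Big|\mathbb E\,\rho_e\prod_i\psi_i\Big|^{2^k}\le\mathbb E\prod_\omega\rho_{e^\omega}=0 .$$
Such products span a dense subspace of the square-integrable functions of the seeds on which $\rho_e$ depends. Thus $\rho_e=0$. ∎

Next we make an arbitrary exchangeable coupling approximately local. Put $r=r_k$. List the subsets of $[r]$ of size at most $k$ in order of size, and let $M$ be their number. We write $\mathrm{Ent}$ for entropy and $I$ for mutual information, both with natural logarithms. For a set $B$, we write $W[B]=(W_e)_{e\subseteq B}$.

**Lemma 2.** *Let $0<\varepsilon<1$. Let $W=(U,U')$ be a coupling of two copies of the seeds on $[n]$ whose law is invariant under permutations of $[n]$. Suppose $n\ge n_0$, where $n_0$ is a polynomial in $(\log Q)/\varepsilon$ depending only on $k$. Then there are sets $A_0\supseteq\dots\supseteq A_k=\varnothing$, disjoint from $[r]$, such that the variables*
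$$X_e=W[e\cup A_{|e|}],\qquad \partial X_e=(X_d)_{d\subsetneq e}$$
*satisfy*
$$\sum_e I(X_e;X_{<e}\mid\partial X_e)\le M\varepsilon, \tag{2}$$
$$I(U_e;\partial X_e)\le\varepsilon\quad\text{and}\quad I(U'_e;\partial X_e)\le\varepsilon\quad\text{for all } e. \tag{3}$$
*Here $X_{<e}$ collects the variables listed before $e$.*

*Proof.* Put $a_k=0$, and define downward in $j$
$$\Lambda_j=2(k+1+a_j)^k\log Q,\qquad L_{j-1}=\lceil\Lambda_j/\varepsilon\rceil,\qquad a_{j-1}=a_j+rL_{j-1}.$$
Let $L=\lceil2^k\Lambda_0/\varepsilon\rceil$. The argument needs $2r+a_0+kL$ objects, which is polynomially bounded.

For $0\le i<k$, choose $\ell_i$ independently and uniformly in $\{0,\dots,L_i-1\}$. Take disjoint blocks $B_i$ of size $r\ell_i$ outside $[r]$, and let $A_j=\bigcup_{i\ge j}B_i$. Then $\mathrm{Ent}(X_e)\le\Lambda_{|e|}$. The terms with $e=\varnothing$ vanish, so let $|e|=j\ge1$.

Fix all block sizes except $\ell=\ell_{j-1}$, and put $\Phi(\ell)=\mathrm{Ent}(X_e\mid\partial X_e)$. Adding $r$ objects to $B_{j-1}$ leaves $X_e$ unchanged and enlarges every member of $\partial X_e$. By exchangeability, we may compute $\Phi(\ell+1)$ with added objects that include $[r]\setminus e$.

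The enlarged $\partial X_e$ then determines each earlier $X_{e'}$. Indeed, $d=e\cap e'$ is a proper subset of $e$, and
$$e'\cup A_{|e'|}\subseteq d\cup([r]\setminus e)\cup A_{|d|}.$$
Therefore $I(X_e;X_{<e}\mid\partial X_e)\le\Phi(\ell)-\Phi(\ell+1)$. The average over $\ell$ telescopes and is at most $\Lambda_j/L_{j-1}\le\varepsilon$. Summing over $e$ shows that some choice of sizes satisfies (2).

For (3), take $j$ disjoint sets of $L$ objects outside $A_0$, and consider their $L^j$ transversals $e'$. Let $T$ collect the variables $X_d=W[d\cup A_{|d|}]$ for all proper subsets $d$ of transversals. There are at most $2^kL^{j-1}$ such sets. The variables $U_{e'}$ are independent, so exchangeability gives
$$L^jI(U_e;\partial X_e)\le\sum_{e'}I(U_{e'};T)\le I\big((U_{e'})_{e'};T\big)\le\mathrm{Ent}(T)\le2^kL^{j-1}\Lambda_0 .$$
The same argument applies to $U'$. ∎

We now round the approximate structure to an exact one.

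**Proof of Theorem 1.** Let $\varepsilon=Q^{-c}$, with $c$ chosen below. Suppose the two laws on some $n\ge n_0$ objects are within $\varepsilon$ of each other. We show that they agree on every domain. This suffices, since $n_0$ is polynomial in $Q$.

*Step 1: a local coupling.* Couple the seeds so that the outputs differ with probability at most $\varepsilon$. Apply a common uniformly random permutation, and then apply Lemma 2. Let $\kappa_e$ be the conditional law of $X_e$ given $\partial X_e$, defined arbitrarily at values of probability zero. Let $\nu$ be the law obtained by drawing the $X_e$ in order from these kernels. Under $\nu$, we always read $(U_e,U'_e)$ from $X_e$.

The left side of (2) is the relative entropy of the true law with respect to $\nu$. By Pinsker's inequality, the two are within $\sqrt{M\varepsilon}$ in total variation.

*Step 2: matchings.* Call a value of $\partial X_e$ *good* if, under $\kappa_e$ at that value, both $U_e$ and $U'_e$ are within $1/(4Q)$ of uniform in total variation. By (3) and the inequalities of Pinsker and Markov, a bad value has true probability at most $16Q^2\varepsilon$.

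At a good value, join $v$ to $v'$ when $(U_e,U'_e)=(v,v')$ has probability at least $\lambda=1/(4Q^3)$. Let $q\le Q$ be the number of values of $U_e$. If a set $S$ of values has neighborhood $S'$, then
$$\frac{|S|}{q}-\frac1{4Q}\le\frac{|S'|}{q}+\frac1{4Q}+Q^2\lambda .$$
Hence $|S|-|S'|\le3/4$, so $|S'|\ge|S|$. Hall's theorem gives a perfect matching. Fix one for each $e$ and each good value.

*Step 3: a bijection.* In order of $|e|$, we define a representative $x_e^u$ for every value $u$ of $U[e]$. Let $\partial=(x_d^{u|d})_{d\subsetneq e}$. If $\partial$ is bad or has an undefined entry, leave $x_e^u$ undefined. Otherwise, let $g_e(u)$ be the partner of $u_e$ in the matching for $\partial$. Draw $x_e^u$ with fresh randomness from $\kappa_e(\cdot\mid\partial)$, conditioned on $(U_e,U'_e)=(u_e,g_e(u))$.

Since $\partial$ does not depend on $u_e$, the map $u_e\mapsto g_e(u)$ is a bijection when the lower coordinates are fixed.

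Fix a value $u$ of all seeds on $[r]$. Each draw made for a restriction of $u$ has density at most $1/\lambda$ with respect to the corresponding kernel of $\nu$. So the first undefined representative occurs at $e$ with probability at most $\lambda^{-M}\nu(\partial X_e\text{ is bad})$. Likewise, the probability that all are defined, but $f(u)$ and $f'(g(u))$ differ on some tuple, is at most $\lambda^{-M}\nu(f(U)\ne f'(U'))$.

There are at most $Q^M$ values of $u$. The probability of any failure is thus at most
$$(Q/\lambda)^M(M+1)\big(16Q^2\varepsilon+\sqrt{M\varepsilon}\big),$$
which is less than $1$ for a computable $c$ depending only on $k$. Fix an outcome with no failure. Then $f'(g(u))=f(u)$ for every $u$.

*Step 4: all domains.* Color any finite set with $[r]$. Identify each rainbow set $e$ with its set of colors, and replace $U_e$ by $g_e(U[e])$. Subsets of rainbow sets are rainbow, so this is a triangular bijection of the seeds of rainbow tuples. It preserves their uniform law. The $f'$-outputs of the new seeds equal the $f$-outputs of the old seeds on every rainbow tuple. The models are therefore $r$-equivalent, and Lemma 1 applies. ∎

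The gap lets us recover the class of a root by repeated trials.

**Lemma 3.** *Consider a local model of arity $k$ and size $Q$, and let $Z$ be the equivalence class of its root. The classes are computable. Given $Z$, the root is uniform on $Z$ and independent of the outputs. With $P=Q^{C_k}$, there is a decoder that uses $O(n)$ operations on the outputs for $n$ objects and, given any value of the root, returns $Z$ except with probability at most*
$$2Q^2\exp\big(-\lfloor n/P\rfloor/(2P^2)\big).$$

*Proof.* Fixing the root gives a local model. By Theorem 1, two values are equivalent exactly when their laws on $P$ objects agree, and this can be checked by enumeration. The independence statement follows from the definition of equivalence.

For each inequivalent pair, choose an event on $P$ objects whose probabilities differ by at least $1/P$. Form $\lfloor n/P\rfloor$ disjoint blocks of $P$ objects. Given the root, their outputs are independent and identically distributed.

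Return the class of any value under which every chosen event has probability at distance less than $1/(2P)$ from its empirical frequency. If there is no such value, return an arbitrary class. By Hoeffding's inequality, the true value qualifies except with the stated probability. When it does, no inequivalent value qualifies. ∎

## C Lemmas and Proofs for Beliefs and Partitions [Sections 4.2 and 4.3]

Put $m=w(H+1)$ and $R=D^{w(H+1)(m+w)^w}$. The dice of all times on at most $m+w$ objects have at most $R$ joint values.

A *plan* $\alpha$ is a sequence of $t\le H$ ground actions. We write $\bar c$ for the list of all its arguments. Once the dice are rolled, each plan determines its states and its observations $O^\alpha$. For a list $\bar d$ of objects, the *type* $\mathrm{tp}_t(\bar d)$ records which entries are equal, together with the dice of times at most $t$ whose arguments lie in $\bar d$.

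Let $\mathrm{Ext}$ be the following event. For every set $B$ of at most $m$ objects, each assignment to the dice whose arguments lie in $B\cup\{y\}$ and include $y$ is realized by some object $y\notin B$. Different candidates $y$ use disjoint dice, so for $N>m$,
$$\mathbb P(\neg\mathrm{Ext})\le(N+1)^mR\,e^{-(N-m)/R}. \tag{4}$$

The next lemma is the classical quantifier elimination argument.

**Lemma 4.** *Let $\varphi(\bar x)$ have at most $w$ variables and refer to the state or observation at time $t$ of a plan. There is a computable predicate $\varphi^*$ of $\mathrm{tp}_t(\bar c\bar x)$ that agrees with $\varphi$ on $\mathrm{Ext}$. It depends only on $\varphi$ and the action symbols of the plan.*

*Proof.* We use induction on time and then on formulas. Equalities and dice are read from the type. Relations are replaced by their definitions, and connectives are immediate. On $\mathrm{Ext}$, the formula $\exists y\,\psi$ holds exactly when some extension of the type by one entry satisfies $\psi^*$, since every such extension is realized. The lists involved have at most $wH+w=m$ entries. ∎

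Fix a plan of length $t$ and a list $\bar d=\bar c\bar x$ with $|\bar x|\le w$. We define a local model of arity $w$ and size $R$ on the objects outside $\bar d$.

- The seed of $s$ consists of the dice of times at most $t$ whose distinct arguments outside $\bar d$, in order of first appearance, form $s$. The root is thus $\mathrm{tp}_t(\bar d)$.
- The output of $s$ consists of the starred values of all observation atoms up to time $t$ with arguments in $s$ and $\bar d$.

This model depends only on the action symbols and the equality pattern of $\bar d$. Let $Z_t(\bar d)$ be the class of its root. We regard it as a set of types, labeled by the action symbols. On $\mathrm{Ext}$, the outputs $Y$ are the real observations $O^\alpha$.

**Lemma 5.** *There is $K_0=D^{\mathrm{poly}(H)}$, with a polynomial computable from $w$, for which the following holds with $\varepsilon_N=K_0e^{-N/K_0}$. There is an event $\mathcal T\subseteq\mathrm{Ext}$ of probability at least $1-\varepsilon_N$ on which, for every plan $\alpha$ and every such $\bar d$:*

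1. *The decoder of Lemma 3, applied to $O^\alpha$, returns $Z_t(\bar d)$.*
2. *The law of $\mathrm{tp}_t(\bar d)$ given $O^\alpha$ is within $\varepsilon_N$ of uniform on $Z_t(\bar d)$ in total variation.*
3. *$\mathbb P(\neg\mathrm{Ext}\mid O^\alpha)\le\varepsilon_N$.*

*Proof.* We may assume $N>m$, since otherwise $\varepsilon_N\geq1$ for large $K_0$. Fix $\alpha$ and $\bar d$. Write $\tau=\mathrm{tp}_t(\bar d)$, $Z=Z_t(\bar d)$ and $O=O^\alpha$, and let $\hat Z$ be the decoder. Let $\delta$ be the bound of Lemma 3 for $N-m$ objects, and put $\beta=2\mathbb P(\neg\mathrm{Ext})+\delta$.

With fresh randomness, draw $\tau^*$ uniformly from $Z$ and $\hat\tau$ uniformly from $\hat Z(O)$, making them equal when these classes agree. By Lemma 3, $(\tau,Y)$ and $(\tau^*,Y)$ have the same law. On $\mathrm{Ext}$ we have $(\tau,O)=(\tau,Y)$. If also $\hat Z(Y)=Z$, then $(\tau^*,Y)=(\hat\tau,O)$. So the laws of $(\tau,O)$ and $(\hat\tau,O)$ are within $\beta$.

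These two laws have the same second marginal. Their distance is therefore the expected distance between the law of $\tau$ given $O$ and the uniform law on $\hat Z(O)$. The expectation of $\mathbb P(\neg\mathrm{Ext}\mid O)$ is also at most $\beta$. By Markov's inequality, $\mathrm{Ext}$ and all three properties hold, with $\sqrt\beta$ in place of $\varepsilon_N$, except with probability at most $\beta+2\sqrt\beta$.

There are at most $(H+1)(w+1)^{H+1}N^m$ pairs $(\alpha,\bar d)$, and we take a union bound over them. By (4) and Lemma 3, $\beta\le(N+1)^mTe^{-N/T}$ for some $T=R^{O(1)}$. The factor $(N+1)^{2m}e^{-N/(4T)}$ is at most $(mT)^{O(m)}$. So $K_0=R^{O(m)}$ suffices. ∎

Lemma 5 also applies to adaptive policies. Fix the policy's internal randomness. A history $(\alpha,o)$ that is consistent with the policy occurs exactly when $O^\alpha=o$. The belief at that history is thus obtained by conditioning on $O^\alpha=o$, and $\mathcal T$ covers all plans at once.

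Choose $C$ so that $K\ge\max(16,R,11H^2K_0)$. Then $\eta_N\ge11H^2\varepsilon_N$.

**Proof of Theorem 2.** Decode $Z_t(\bar c\bar x)$ and return the fraction of its members that satisfy $\varphi^*$. The denominator is at most $R$. On $\mathcal T$, replacing $\varphi$ by $\varphi^*$ changes the belief by at most $\varepsilon_N$, by Lemma 4 and property 3. By properties 1 and 2, the belief in $\varphi^*$ is within $\varepsilon_N$ of the returned fraction. ∎

**Proof of Theorem 3.** Let $\bar\vartheta$ be $N$-regular. On $\mathcal T$, each exact belief and its approximation in $\Gamma$ lie strictly on the same side of every threshold. The two agents therefore act identically. There are polynomially many ground queries, which proves part 2.

For part 1, replace each query by the comparison of its threshold with the fraction computed from the true class $Z_t(\bar c\bar y)$. This is a predicate of $\mathrm{tp}_t(\bar c\bar y)$ that depends on $\bar\vartheta$ only through its cell. Eliminate the quantifiers in the rules and in the goal as in Lemma 4. The lexicographically first witness can be found one coordinate at a time, by existentially quantifying the later coordinates.

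We obtain an *ideal run* with at most $wH$ selections. Each selection takes the least object satisfying a predicate of its type over the objects already selected. The rules fired and the cost are determined by the types of the selected objects.

Roll the dice on all of $\mathbb N$, where $\mathrm{Ext}$ holds almost surely, and let $E_\infty$ be the expected cost of the ideal run there. Use the same dice for $\mathcal P_N$. On $\mathcal T$, the real run is the ideal run on $[N]$. Each of its selections has a witness in $[N]$, so the least witness in $\mathbb N$ is the same object. Hence $|E_N-E_\infty|\le H\varepsilon_N$.

It remains to compute $E_\infty$. A *transcript* specifies the rules fired, the list of selected objects up to order isomorphism, and the dice on them. Call it *consistent* if the rules are those dictated by the types, and each selection is the least qualifying object among those in the transcript. There are finitely many consistent transcripts.

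Place the distinct objects of a consistent transcript at positions $n_1<\dots<n_\ell$, and put $n_0=0$. The transcript occurs there exactly when two conditions hold.

- The dice on these objects are as specified. This has some rational probability $p_0>0$.
- Every other object fails the predicate of each selection that chose a larger object.

Given the first condition, the failures are independent across objects. Their probability is a computable rational $\gamma_i$ for each object strictly between $n_{i-1}$ and $n_i$. Summing over positions, the transcript has probability
$$p_0\prod_{i=1}^\ell\sum_{j\ge0}\gamma_i^{\,j}=p_0\prod_{i=1}^\ell\frac1{1-\gamma_i}.$$
Here $\gamma_i<1$ because the total is at most $1$. Thus $E_\infty$ is rational and computable.

Finally, distinct points of $\Gamma$ are at least $K^{-2}$ apart, and $\eta_N<K^{-2}/2$ for $N\ge K^2$. The center of every cell is then $N$-regular, and the last assertion follows from part 1. ∎

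## D Proofs for Planning in the Limit [Section 5]

We define the limit MDP as follows.

- A *state* at time $t$ is a possible value $z$ of $Z_t(\bar c)$. There is one state at time $0$, since nothing has been observed.
- Its *cost* $\mathrm{cost}(z)$ is the fraction of its members that violate the starred goal.
- A *move* is a pair $(a,z')$. Here $a$ is an action symbol, and $z'$ is a possible value of $Z_t(\bar c\bar x)$, with $\bar x$ of the arity of $a$. The move is *available* at $z$ if $z$ and $z'$ carry the same past action symbols and some member of $z'$ restricts to a member of $z$.
- The *transition* draws a uniform member of $z'$, rolls the dice of time $t+1$ on $\bar c\bar x$, and takes the class of the resulting type for the plan extended by $a(\bar x)$.

This MDP is finite, rational and computable. Let $v_t\in[0,H-t]$ be its optimal value function, with $v_H=0$, and let $V_\infty$ be its initial value. Write $Pv_{t+1}(a,z')$ for the expected value after a move.

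**Lemma 6.** *On $\mathrm{Ext}$, if $(a,z')$ is available at $Z_t(\bar c)$, then some $\bar x$ has $Z_t(\bar c\bar x)=z'$.*

*Proof.* Let the move be available at $z$. Fix a list $\bar c\bar x$ with the equality pattern of $z'$. For $\tau\in z$, put
$$h(\tau)=\mathbb P\big(Z_t(\bar c\bar x)=z'\mid\mathrm{tp}_t(\bar c)=\tau\big),$$
which does not depend on $N$. By Lemma 3, it is the limit as $N\to\infty$ of the conditional probability that the decoder returns $z'$ from the starred observations. Those observations have the same law for all $\tau\in z$, so $h$ is constant on $z$.

By availability, this constant is positive. Every member of $z$ therefore extends to a member of $z'$. On $\mathrm{Ext}$, we can realize the extension one object at a time. ∎

**Proof of Theorem 4.** We may assume $\varepsilon_N<1/4$, since otherwise $\eta_N\ge H$. Run any deterministic policy. Let $a(\bar x)$ be its action after time $t$, and put $z_t=Z_t(\bar c)$ and $z'_t=Z_t(\bar c\bar x)$. The true type witnesses that $(a,z'_t)$ is available. Hence, pointwise,
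$$v_t(z_t)\le\mathrm{cost}(z_t)+Pv_{t+1}(a,z'_t). \tag{5}$$

Given the action symbols, $z_{t+1}$ is a function of $\mathrm{tp}_t(\bar c\bar x)$ and fresh dice. By Lemma 5, on $\mathcal T$ the expectation of $v_{t+1}(z_{t+1})$ given the history is within $H\varepsilon_N$ of $Pv_{t+1}(a,z'_t)$. On the same event, the belief that the goal is false is within $2\varepsilon_N$ of $\mathrm{cost}(z_t)$. Accounting for the complement of $\mathcal T$ gives
$$\big|\mathbb Ev_{t+1}(z_{t+1})-\mathbb EPv_{t+1}(a,z'_t)\big|\le2H\varepsilon_N,$$
$$\big|\mathbb P(\text{goal false at }t)-\mathbb E\,\mathrm{cost}(z_t)\big|\le3\varepsilon_N .$$
Summing the expectation of (5) over $t<H$ shows that the policy costs at least $V_\infty-5H^2\varepsilon_N$. By averaging, the same holds for randomized policies.

To construct $\pi^*$, fix an optimal move $(a,z')$ for each time $t<H$ and state $z$. Let $\chi_z(\bar x)$ say that the time is $t$, the past action symbols are those of $z$, $\mathrm{tp}_t(\bar c)\in z$, and $\mathrm{tp}_t(\bar c\bar x)\in z'$. This is a first-order formula about the current state of the recorded schema. The policy consists of the rules
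$$\Pr[\![\chi_z(\bar x)]\!]>1/2\ \to\ a(\bar x),$$
followed by an arbitrary default rule.

On $\mathcal T$, the queried belief is at least $1-2\varepsilon_N$ if $Z_t(\bar c)=z$ and $Z_t(\bar c\bar x)=z'$. Otherwise it is at most $\varepsilon_N$. So only the rule of the current state, or the default, can fire. By Lemma 6, the former has a witness. The decoder finds the same witness in polynomial time.

Thus (5) is an equality on $\mathcal T$, and elsewhere its slack is at most $H$. The cost of $\pi^*$ is therefore at most $V_\infty+6H^2\varepsilon_N$. Together with the lower bound and $\eta_N\ge11H^2\varepsilon_N$, this proves both inequalities. ∎

## E Proof of Proposition 5 [Section 6]

*Part 1.* The hidden state consists of a fair bit $b$ and a uniform coloring of the objects with three colors. Each unordered pair has a fair coin, given by the parity of $\mathrm{die}(x,y)+\mathrm{die}(y,x)$ with $D=6$. The agent observes an edge between $x\ne y$ when their coin shows heads and either $b=0$ or their colors differ.

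Every graph has positive probability. The likelihood ratio of $b=1$ to $b=0$ is
$$3^{-N}\sum_{\text{proper colorings}}2^{\#\text{monochromatic pairs}} .$$
Each coloring has at least $N(N-3)/6$ monochromatic pairs. So $\Pr[\![b=1]\!]$ is $0$ if the graph is not 3-colorable, and $1-o(1)$ if it is. The query therefore decides 3-colorability.

*Part 2.* The hidden state contains a fixed, uniformly random binary relation, and nothing is observed. The action *finish* makes the goal true permanently, and *wait* does nothing. Let $\varphi$ say that the relation is a perfect matching. The policy finishes if $\Pr[\![\varphi]\!]>\Theta$ and waits otherwise. For even $N$, the threshold $0$ gives cost $1$. For odd $N$, the belief is $0$ and every threshold gives cost $H$.

*Part 3.* Keep the same actions and goal, again with no observations. All objects start alive, and each survives each step independently with probability $1/2$. The policy finishes if $\Pr[\![\exists x\,\mathrm{alive}(x)]\!]<\Theta$ and waits otherwise.

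At time $t$ this belief is $1-(1-2^{-t})^N$. For fixed $\vartheta<1$ and large $N$, the policy never finishes, so its cost is $H$. For $N\le2^{H-4}$, the belief at time $H-2$ is at most $1/4$. If $\vartheta>1/4$, the goal then holds at time $H-1$, and the cost is at most $H-1$. ∎
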